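\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\area}{area}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{A polylogarithmic method for Lipschitz continuous relaxed one-sided
Lipschitz inclusions in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a multivalued mapping with compact convex images be $L$-Lipschitz and
relaxed one-sided Lipschitz with constant $l<0$. In dimension at most three,
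a deterministic method solves the associated algebraic inclusion up to a
defect $\epsilon$ with $O(\log^4(2LM/(|l|\epsilon)))$ evaluations, where $M$
bounds the residuals at the initial guess. The ratio $L/|l|$ is arbitrary and
enters only through its logarithm. A polylogarithmic bound also holds in higher
dimensions if all images are parallel to a given three-dimensional subspace.
The method rests on a bisection procedure inside the possibly nonconvex
solution set of a planar inclusion.
\end{abstract}

\section{Introduction and notation}

An implicit scheme for a stiff problem is only as good as the solver for its
implicit step. For differential inclusions with a relaxed one-sided Lipschitz
(ROSL) right-hand side, see \cite{DF,BR10}, this step is an algebraic inclusion
\begin{equation}\label{basic}
\bar y\in F(x),
\end{equation}
where $F$ is ROSL with a constant $l<0$. If $F$ is also $L$-Lipschitz, then
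stiffness means that the condition number $\kappa:=L/|l|$ is large. The subject
of this paper is the cost of solving \eqref{basic} as a function of $\kappa$.

Beyn and Rieger \cite[Theorem 1]{BR} proved that a single evaluation of $F$
determines a ball which contains a solution. Moving to its center gives an
iteration that converges for $\kappa<2$, and for $\kappa<4$ on the real line
\cite[Propositions 5 and 9]{BR}. Rieger and Weth \cite{RW} extended the method
to Hilbert spaces, again for $\kappa<2$. Other step-sizes cannot make it fast
for stiff problems: for the linear planar mapping in \cite[Example 7]{BR}, any
step along the residual multiplies the error by at least
$\sqrt{1-\kappa^{-2}}$. The semi-implicit schemes in \cite{R} avoid
\eqref{basic}, but they require a splitting of the right-hand side.

For single-valued $F$, cutting planes solve \eqref{basic} at a cost logarithmic
in $\kappa$, see \cite{Lu}. Recent extensions to nonmonotone problems
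\cite{AFSZ,SFJ} assume a Minty solution, which is a point lying on the correct
side of all cuts. ROSL inclusions need not have one, and the half-spaces
obtained from \cite[Theorem 1]{BR} can be disjoint (Example \ref{disjoint}).
A reduction to the single-valued case would call for a computable one-sided
Lipschitz selection, a difficulty discussed in \cite[Section 6]{RW}. Purely
topological methods are exponentially slower than cutting planes even in the
plane \cite{HPV,CD}.

The main result, Theorem \ref{solver}, shows that for $d\le3$ every Lipschitz
ROSL inclusion in $\R^d$ with $l<0$ and compact convex images can nevertheless
be solved at a cost polynomial in $\log\kappa$ and in the number of required
digits. Corollary \ref{subspace} covers every $d$ if the images are parallel to
a given three-dimensional subspace. Proposition \ref{weak} shows that no such
bound holds in $\R^3$ under the one-point version of the ROSL condition, which
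is all that the solvability theorem in \cite{BR} needs. General mappings in
dimension $d\ge4$ are not covered.

The method starts with nested bisection, a familiar tool for equations with
partial monotonicity (see \cite{HLS}). For inclusions this is not enough,
because the problem on a slice has many solutions. Bisection in $x_3$ may end
with two distant points in the same plane that satisfy the first two components
of \eqref{basic} and miss the third with opposite signs. Theorem \ref{planar}
continues the bisection inside the unknown planar solution set. It uses the
center of gravity method of Levin and Newman \cite{Le,Ne}, with cuts that are
derived from pairs of approximate solutions.

\bigskip

The Euclidean norm and inner product are written $|\cdot|$ and
$\langle\cdot,\cdot\rangle$, and $B(x,r)$ is a closed ball. By $\CC(\R^d)$ we
mean the nonempty compact convex subsets of $\R^d$ with the Hausdorff distance
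$\dist_H$. For such a set, $\|A\|:=\max_{a\in A}|a|$, and $\Proj(y,A)$ is its
point nearest to $y$. A mapping $F:\R^d\to\CC(\R^d)$ is $L$-Lipschitz if
$\dist_H(F(x),F(x'))\le L|x-x'|$ for all $x,x'$. It is $l$-ROSL if for all
$x,x'$, every $y\in F(x)$ has a partner $y'\in F(x')$ with
\[\langle y-y',x-x'\rangle\le l|x-x'|^2.\]
Unless stated otherwise, $F$ has both properties and $l<0$. We are given $l$,
$L$, $\bar y$, an initial guess $x_0$, a bound $M\ge\|F(x_0)-\bar y\|$ and a
tolerance $\epsilon\in(0,M]$, and we set
\[n:=\log_2\frac{2\kappa M}{\epsilon},\qquad
\phi(x):=\dist(\bar y,F(x)),\qquad S(\alpha):=\{x:\phi(x)\le\alpha\}.\]
By \cite[Theorem 1]{BR}, every point of $S(\epsilon)$ lies within distance
$\epsilon/|l|$ of an exact solution.

Cost is measured in evaluations of $F$, and arithmetic with real numbers is
exact. An evaluation with accuracy $\delta$ returns a set
$\tilde F(x)\in\CC(\R^d)$ with $\dist_H(\tilde F(x),F(x))\le\delta$. Results
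are stored, so that $\tilde F$ is a function. The sets are used only to minimize
linear and convex quadratic functions over them. All constants in $O(\cdot)$
are absolute.

\section{Bisection in the solution set of a planar ROSL inclusion}

Everything in the next section depends on part b) of the following theorem.
The coloring in it is arbitrary, and no regularity is required of it.

\begin{theorem}\label{planar}
Let $F:\R^2\to\CC(\R^2)$ be $L$-Lipschitz and $l$-ROSL with $l<0$.
\begin{itemize}
\item[a)] A point of $S(\epsilon)$ can be computed with $O(n^2)$ evaluations
of $F$.
\item[b)] Let a coloring $\chi:\R^2\to\{-1,1\}$ and points
$p,q\in S(\epsilon/2)$ with $\chi(p)\ne\chi(q)$ be given. Then points
\[p^*,q^*\in S(\epsilon)\quad\text{with}\quad\chi(p^*)\ne\chi(q^*),\quad
|p^*-q^*|\le\epsilon/L\]
can be computed with $O(n^4)$ evaluations of $F$ and $O(n^2)$ evaluations
of $\chi$.
\end{itemize}
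It suffices to evaluate $F$ with accuracy $2^{-c_0n}M$, where $c_0$ is an
absolute constant, at points of $B(x_0,10\kappa^2M/L)$.
\end{theorem}

Passing to the mapping $x\mapsto\frac1M(F(x_0+\frac MLx)-\bar y)$, we may assume
in any dimension that
\begin{equation}\label{normal}
x_0=0,\quad\bar y=0,\quad L=M=1,\quad l=-1/\kappa.
\end{equation}
Then $\|F(x)\|\le1+|x|$. The function
\[g(x,u):=\min_{y\in F(x)}\langle-y,u\rangle\]
is concave, positively homogeneous and $(1+|x|)$-Lipschitz in $u$. It is
$|u|$-Lipschitz in $x$ and satisfies $g(x,u)\le\phi(x)|u|$. Applying the ROSL
property to a minimizing element of $F(x+tu)$ yields
\begin{equation}\label{growth}
g(x+tu,u)\ge g(x,u)+t|u|^2/\kappa\quad\text{for all }t\ge0.
\end{equation}
In particular, $\kappa\ge1$ and
\begin{equation}\label{coercive}
g(x,x)\ge(|x|/\kappa-1)|x|,\qquad\text{so that}\qquad S(1)\subset B(0,2\kappa).
\end{equation}

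For the rest of this section let $d=2$. For $\alpha\in[0,1]$, the set
\[U_\alpha(x):=\{u:g(x,u)>\alpha|u|\}\]
is a convex cone, possibly empty, that does not contain $0$. If
$u\in U_\alpha(x)$, we call $x+[0,\infty)u$ an \emph{$\alpha$-ray} from $x$.
By \eqref{growth}, we have $u\in U_\alpha(w)$ at every point $w$ of such a ray.
Hence its tails are $\alpha$-rays, and it does not meet $S(\alpha)$. Define
\begin{align*}
P_\alpha(X)&:=\{x:\text{some $\alpha$-ray from $x$ meets }X\},\\
W_\alpha(p,q)&:=[p,q]\cup P_\alpha([p,q]).
\end{align*}
We call $W_\alpha(p,q)$ the \emph{pocket} of the chord $[p,q]$. Both sets shrink
as $\alpha$ grows. A vector \emph{points out of} a closed half-plane if its
inner product with the outer normal is positive.

\begin{lemma}\label{pocket}
Let $p\ne q$ be points of $S(\alpha)$, and let $C:=[p,q]$.
\begin{itemize}
\item[a)] An $\alpha$-ray that meets $C$ is not parallel to $C$, and
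$W_\alpha(p,q)\subset B(0,5\kappa^2)$.
\item[b)] Every $\alpha$-ray that meets $W_\alpha(p,q)$ meets $C$.
\item[c)] Let $x\in W_\alpha(p,q)$, $|u|=1$ and $g(x,u)>\alpha+r$ with $r>0$.
Let $H$ be the closed half-plane bounded by the line through $C$ out of which
$u$ points. Then $H\cap B(x,r)\subset P_\alpha(C)$.
\item[d)] If $\Gamma$ is a polygonal path from $z$ to $z'$, then
$W_\alpha(z,z')\subset\co\Gamma\cup P_\alpha(\Gamma)$.
\item[e)] If $z,z'\in W_\alpha(p,q)$, then
$W_\alpha(z,z')\subset\co W_\alpha(p,q)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) A parallel ray meeting $C$ would contain $p$ or $q$. If an $\alpha$-ray from
$x$ with unit direction $u$ meets $C$ at $w=x+tu$, then $|w|\le2\kappa$ by
\eqref{coercive}, and $t/\kappa\le g(w,u)\le3\kappa$ by \eqref{growth}. Thus
$|x|\le5\kappa^2$.

b) Passing to a tail, we may assume that the ray starts at a point
$x\in W_\alpha(p,q)$. There is nothing to prove if $x\in C$. Otherwise
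$x\in P_\alpha(C)$, and by a), the vectors $p-x$ and $q-x$ are linearly
independent. The convex set $U_\alpha(x)$ meets the closed cone that they span.
It misses the boundary of this cone, because no $\alpha$-ray contains $p$ or
$q$. Hence it is contained in the cone.

c) By a) and b), the half-plane $H$ is well-defined and contains $x$. For
$w\in H\cap B(x,r)$, we have $g(w,u)>\alpha$. The $\alpha$-ray $w+[0,\infty)u$
meets $\partial H$ in a point that depends continuously on $w$, is never $p$ or
$q$, and lies in $C$ for $w=x$. Therefore it always lies in $C$.

d) Let an $\alpha$-ray from $x\notin\co\Gamma$ meet $[z,z']$. The line $\Lambda$
carrying it weakly separates $z$ from $z'$, so $\Lambda$ meets $\Gamma$. The
interval $\Lambda\cap\co\Gamma$ contains a point of the ray but not $x$, so it
is contained in the ray. Hence $x\in P_\alpha(\Gamma)$.

e) Each of $z,z'$ lies in $C$ or is joined to $C$ by a piece of an $\alpha$-ray,
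and such a piece lies in $P_\alpha(C)$. This gives a polygonal path
$\Gamma\subset W_\alpha(p,q)$ from $z$ to $z'$. By b), we have
$P_\alpha(\Gamma)\subset P_\alpha(C)$, and d) applies.
\end{proof}

We fix the parameters
\[b:=100\kappa/\epsilon,\qquad\eta:=b^{-2},\qquad\delta:=\eta/(22\kappa^3),\]
so that $\log(1/\delta)=O(n)$, and evaluate $F$ with accuracy $\delta$. Let
$\tilde\phi$ and $\tilde g$ be formed with $\tilde F$ in place of $F$. For unit
directions, they differ from $\phi$ and $g$ by at most $\delta$. If
$\tilde\phi(x)>0$, the unit vector
$\nu(x):=-\Proj(0,\tilde F(x))/\tilde\phi(x)$ satisfies
\begin{equation}\label{nu}
g(x,\nu(x))\ge\tilde\phi(x)-\delta,\qquad
\tilde g(x,u)\le\tilde\phi(x)\langle\nu(x),u\rangle\quad\text{for all }u.
\end{equation}

The next two lemmas produce approximate solutions in a pocket. The first
prescribes a line on which the new point lies. The second prescribes a point
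through which one of its rays passes.

\begin{lemma}\label{line}
Let $p\ne q$ be points of $S(\alpha)$, and let the line $\Lambda$ meet
$C:=[p,q]$ without containing it. Then $O(n)$ evaluations suffice to find a
point $z\in\Lambda\cap W_\alpha(p,q)$ with $\tilde\phi(z)\le\alpha+3\eta$.
\end{lemma}

\begin{proof}
Let $\Lambda\cap C=\{m\}$. If $\tilde\phi(m)\le\alpha+3\eta$, take $z=m$.
Otherwise $\nu(m)\in U_\alpha(m)$. Let $H$ be the closed half-plane bounded by
the line through $C$ out of which $\nu(m)$ points.

Say that $x$ \emph{passes} if $\tilde\phi(x)>\alpha+\delta$ and the ray
$x+[0,\infty)\nu(x)$ meets $C$. By \eqref{nu}, such a point belongs to
$P_\alpha(C)$. The point $m$ passes. By Lemma \ref{pocket}a), the point of
$\Lambda\cap H$ at distance $8\kappa^2$ from $m$ does not. Bisection yields
$z,z'\in\Lambda\cap H$ with $|z-z'|\le\eta$ such that $z$ passes and $z'$ does
not.

Assume that $\tilde\phi(z)>\alpha+3\eta$. The vector $\nu(z)$ points out of $H$,
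either because $z=m$, or because $z$ is interior to $H$ and its ray meets $C$.
Lemma \ref{pocket}c) gives $z'\in P_\alpha(C)$. Moreover,
$\tilde\phi(z')>\alpha+2\eta-2\delta>\alpha+\delta$, so that
$\nu(z')\in U_\alpha(z')$. By Lemma \ref{pocket}b), the point $z'$ passes,
which is a contradiction.
\end{proof}

\begin{lemma}\label{source}
Let $|m|\le2\kappa$ and $\tilde\phi(m)>\alpha+3\eta$. Then $O(n^2)$ evaluations
suffice to find a point $z\in P_\alpha(\{m\})$ with
$\tilde\phi(z)\le\alpha+3\eta$.
\end{lemma}

\begin{proof}
For $|\theta|\le\pi/2$, let $u_\theta$ be the vector $\nu(m)$ rotated by the
angle $\theta$. With $O(n)$ evaluations, we can find $t_\theta\in[0,3\kappa^2]$
such that $z_\theta:=m-t_\theta u_\theta$ satisfies
\begin{equation}\label{threshold}
g(z_\theta,u_\theta)\le\alpha+\eta+2\delta,\qquad\text{and}\qquad
\tilde g(z_\theta,u_\theta)>\alpha+\eta\ \text{ if }t_\theta>0.
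\end{equation}
Indeed, take $t_\theta=0$ if $\tilde g(m,u_\theta)\le\alpha+\eta$. Otherwise the
inequality $\tilde g(m-tu_\theta,u_\theta)>\alpha+\eta$ holds at $t=0$. It fails
at $t=3\kappa^2$ by \eqref{growth} and $g(m,u_\theta)\le3\kappa$. Bisect down to
an interval of length at most $\delta$ and take its left endpoint.

If $\tilde\phi(z_\theta)\le\alpha+3\eta$, we stop. In this case $t_\theta>0$, and
\eqref{threshold} shows that $z_\theta\in P_\alpha(\{m\})$. Otherwise
\begin{equation}\label{acute}
\langle\nu(z_\theta),u_\theta\rangle\ge0,
\end{equation}
which is clear for $t_\theta=0$ and follows from \eqref{nu} and
\eqref{threshold} for $t_\theta>0$.

For $\theta=\pm\pi/2$, we have $z_\theta=m$ by \eqref{nu}, and hence
$\det(u_\theta,\nu(z_\theta))=\mp1$. Bisect in $\theta$ according to the sign of
this determinant. If the procedure does not stop, it yields after $O(n)$ steps
angles with $|\theta-\theta'|\le\delta$ whose data $(u,t,z)$ and $(u',t',z')$
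satisfy
\begin{equation}\label{signs}
\det(u,\nu(z))\ge0\ge\det(u',\nu(z')).
\end{equation}
We show that this is impossible. Note that
$\|F(z)\|,\|F(z')\|\le6\kappa^2$. If $t>t'$, then \eqref{growth} and
\eqref{threshold} give
\begin{align*}
(t-t')/\kappa&\le g(m-t'u,u)-g(z,u)\\
&\le g(z',u')+9\kappa^2\delta-g(z,u)\le12\kappa^2\delta.
\end{align*}
The case $t'>t$ is symmetric, so that $|z-z'|\le15\kappa^3\delta$. Let $w$ be
the vector $\nu(z')$ rotated by $\theta-\theta'$. By \eqref{nu},
\[g(z,w)>\alpha+3\eta-\delta-15\kappa^3\delta-6\kappa^2\delta\ge\alpha+2\eta,\]
and also $g(z,\nu(z))>\alpha+2\eta$. By \eqref{acute} and \eqref{signs}, some
convex combination of $\nu(z)$ and $w$ equals $\lambda u$ with
$\lambda\in[0,1]$. Concavity implies $\lambda g(z,u)>\alpha+2\eta$, which
contradicts \eqref{threshold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{planar}]
a) If $\tilde\phi(0)\le3\eta$, take the origin. Otherwise apply Lemma
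\ref{source} with $m=0$ and $\alpha=0$. The result lies in
$S(4\eta)\subset S(\epsilon)$.

b) Set $\alpha_j:=\epsilon/2+8\eta j$, so that $\alpha_j\le\epsilon\le1$ for
$j\le b$. Round $j$ starts with points $p_j,q_j$ and a convex polygon
$Q_j\subset Q_0:=[-5\kappa^2,5\kappa^2]^2$ such that
\begin{equation}\label{invariant}
\begin{gathered}
p_j,q_j\in S(\alpha_j),\qquad\chi(p_j)\ne\chi(q_j),\qquad
W_{\alpha_j}(p_j,q_j)\subset Q_j,\\
\eta^2\le\area Q_j\le100\kappa^4(2/3)^j.
\end{gathered}
\end{equation}
For $p_0:=p$ and $q_0:=q$, this holds by Lemma \ref{pocket}a). The second line
implies $(3/2)^j\le b^8$. As $b\ge100$, it follows that
\begin{equation}\label{rounds}
j+1\le20\ln b+1\le b,
\end{equation}
and in particular $\alpha_{j+1}\le\epsilon$. Let $c$ be the center of gravity
of $Q_j$. Put $\Delta:=15\kappa^2$, which bounds the diameter of $Q_j$, and
$\alpha':=\alpha_j+4\eta$.

\emph{Step 1: turning the chord towards $c$.}
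We find points $p',q'\in S(\alpha')\cap W_{\alpha_j}(p_j,q_j)$ of different
colors on two lines through $c$ that form an angle of at most
$\omega:=\eta^3/(9\Delta^3)$. If $c,p_j,q_j$ are collinear, take $p_j$ and
$q_j$. Otherwise, the lines through $c$ that meet $[p_j,q_j]$ form an angular
interval. Assign $p_j$ and $q_j$ to the two extreme lines, and assign the point
from Lemma \ref{line} to any other line. Bisection of the angle according to the
color of the assigned point yields $p'$ and $q'$ in $O(n)$ steps.

If $|p'-q'|\le\eta$, we are done. Otherwise the line $\Lambda$ through $p'$ and
$q'$ satisfies
\begin{equation}\label{central}
\dist(c,\Lambda)=\frac{|\det(p'-c,q'-c)|}{|p'-q'|}
\le\frac{\Delta^2\omega}{\eta}=\frac{\eta^2}{9\Delta}.
\end{equation}
By Lemma \ref{pocket}e), we have $W_{\alpha'}(p',q')\subset Q_j$.

\emph{Step 2: choosing a side of $\Lambda$.}
For $m\in[p',q']$, let $z(m):=m$ if $\tilde\phi(m)\le\alpha'+3\eta$. Otherwise
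let $z(m)$ be the point from Lemma \ref{source} for the level $\alpha'$. In both
cases,
\[z(m)\in S(\alpha_{j+1})\cap W_{\alpha'}(p',q'),\]
and we have $z(p')=p'$ and $z(q')=q'$. In $O(n)$ bisection steps, we find
$m,m'\in[p',q']$ with $|m-m'|\le\eta$ such that
\[p_{j+1}:=z(m)\quad\text{and}\quad q_{j+1}:=z(m')\]
have different colors. If $z(m)=m$ and $z(m')=m'$, we are done. Otherwise we may
assume that $\tilde\phi(m)>\alpha'+3\eta$. Let $H$ be the closed half-plane
bounded by $\Lambda$ out of which $\nu(m)$ points, and set
$Q_{j+1}:=Q_j\cap H$.

\emph{Step 3: the new pocket lies in $Q_{j+1}$.}
It lies in $Q_j$ by Lemma \ref{pocket}e). To see that it lies in $H$, consider
the path
\[\Gamma:=[z(m),m]\cup[m,m']\cup[m',z(m')]\subset W_{\alpha'}(p',q').\]
We claim that $\Gamma\subset H$, and that all vectors in $U_{\alpha'}(w)$ point
out of $H$ for every $w\in\Gamma$.

If $w\in[m,m']$, then $U_{\alpha'}(w)$ contains $\nu(m)$ by \eqref{nu}. This
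convex set contains no vector parallel to $\Lambda$ by Lemma \ref{pocket}a), so
all its elements point out of $H$. In particular, $m-z(m)$ and $m'-z(m')$ point
out of $H$ unless they vanish. Every other point $w$ of $\Gamma$ is therefore
interior to $H$. By Lemma \ref{pocket}b), each $\alpha'$-ray from such a point
meets $\Lambda$, so its direction points out of $H$. This proves the claim.

Consequently, every $\alpha'$-ray that meets $\Gamma$ starts in $H$. Lemma
\ref{pocket}d) yields
\[W_{\alpha_{j+1}}(p_{j+1},q_{j+1})\subset\co\Gamma\cup P_{\alpha'}(\Gamma)
\subset H.\]

\emph{Step 4: the area.}
By Lemma \ref{pocket}c), the polygon $Q_{j+1}$ contains the half-disc
$H\cap B(m,\eta)$, whose area exceeds $\eta^2$. A half-plane whose boundary
passes through the center of gravity of a planar convex body contains at most
$5/9$ of its area \cite{G}. Together with \eqref{central}, this gives
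\[\area Q_{j+1}\le\tfrac59\area Q_j+\tfrac19\eta^2\le\tfrac23\area Q_j.\]

Thus each round either ends with the required pair or establishes
\eqref{invariant} for $j+1$. By \eqref{rounds}, there are $O(n)$ rounds. Each of
them takes $O(n^3)$ evaluations of $F$ and $O(n)$ evaluations of $\chi$. All
points used in Lemmas \ref{line} and \ref{source} lie in $B(0,10\kappa^2)$.
\end{proof}

\begin{remark}
The topology of ROSL solution sets is raised as a question in
\cite[Remark 4]{BR} and \cite[Section 5]{EMR}. Connectedness alone would give
the existence of $p^*$ and $q^*$ without any bound on the cost of finding them.
The above proof never follows a path inside $S(\epsilon)$. Its progress is
measured by the area of $Q_j$, while $|p_j-q_j|$ is allowed to grow.
\end{remark}

\section{A polylogarithmic solver for ROSL algebraic inclusions}

The coloring in Theorem \ref{planar} can carry one further component of the
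inclusion. This leads to the solver in $\R^3$.

\begin{theorem}\label{solver}
Let $d\le3$, and let $F:\R^d\to\CC(\R^d)$ be $L$-Lipschitz and $l$-ROSL with
$l<0$. Let $M\ge\|F(x_0)-\bar y\|$ and $0<\epsilon\le M$. Then a deterministic
method computes a point $x$ with
\[\dist(\bar y,F(x))\le\epsilon\qquad\text{and}\qquad
\dist(x,S(0))\le\epsilon/|l|\]
from
\[O(n^4)=O\Big(\log^4\frac{2LM}{|l|\epsilon}\Big)\]
evaluations of $F$. Accuracy $2^{-c_1n}M$ with an absolute constant $c_1$ is
sufficient for the evaluations.
\end{theorem}

\begin{proof}
The second estimate follows from the first by \cite[Theorem 1]{BR}. The case
$d=2$ is Theorem \ref{planar}a), and $d=1$ reduces to it by considering
$F(x_1)\times\{lx_2\}$. Let $d=3$, assume \eqref{normal}, and put
$\gamma:=\epsilon/11$. Write $x=(\xi,s)\in\R^2\times\R$, and let $\Pi$ be the
projection to the first two coordinates. For $|s|\le3\kappa$, the planar mapping
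\[F_s(\xi):=\Pi F(\xi,s)\]
is $1$-Lipschitz and $(-1/\kappa)$-ROSL, and $\|F_s(0)\|\le4\kappa$. Denote its
sets of approximate solutions by $S_s(\alpha)$. We apply Theorem \ref{planar} to
$F_s$ with the tolerances $\gamma$ and $4\gamma$, for which its logarithmic
parameter is $O(n)$. Choose $c_1$ so large that the evaluations are accurate
enough for this and have error at most $\gamma$.

For $x\in\R^3$, fix an element $\tilde y(x)\in\tilde F(x)$ that minimizes
$|\Pi y|$. Give $x$ the color $1$ if $\tilde y_3(x)\ge0$ and the color $-1$
otherwise. If $\xi\in S_s(\alpha)$, then
$|\Pi\tilde y(\xi,s)|\le\alpha+\gamma$.

Let $\xi(s)\in S_s(\gamma)$ be the point from Theorem \ref{planar}a). For
$s=\pm3\kappa$ and $x=(\xi(s),s)$, estimate \eqref{coercive} gives
$\langle-\tilde y(x),x\rangle\ge(2-\gamma)|x|$, and hence
\[-s\,\tilde y_3(x)\ge(2-3\gamma)|x|>0.\]
These two points therefore have different colors. Bisection in $s$, at a total
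cost of $O(n^3)$, yields $s,s'$ with $|s-s'|\le\gamma$ and points
\[p\in S_s(\gamma),\qquad q\in S_{s'}(\gamma)\subset S_s(2\gamma)\]
such that $(p,s)$ and $(q,s')$ have different colors.

If $p=q$, call these two points $x^+$ and $x^-$. Otherwise define
$\iota(q):=(q,s')$ and $\iota(\xi):=(\xi,s)$ for $\xi\ne q$, and let $\chi(\xi)$
be the color of $\iota(\xi)$. Apply Theorem \ref{planar}b) to $F_s$ with
tolerance $4\gamma$, and let $x^+:=\iota(p^*)$ and $x^-:=\iota(q^*)$. In both
cases, $x^+$ and $x^-$ have different colors, and
\[|x^+-x^-|\le5\gamma,\qquad|\Pi\tilde y(x^\pm)|\le5\gamma.\]
Some convex combination $y$ of $\tilde y(x^+)$ and $\tilde y(x^-)$ satisfies
$y_3=0$ and thus $|y|\le5\gamma$. Both vectors lie within distance $6\gamma$ of
the convex set $F(x^+)$, and so does $y$. Hence
$\dist(0,F(x^+))\le11\gamma=\epsilon$.
\end{proof}

The dimension of the state may be large as long as the images extend in only
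three directions. Examples are the mappings $F(x)=f(x)+BU(x)$ with a constant
matrix $B\in\R^{d\times3}$ and state-dependent control sets
$U(x)\in\CC(\R^3)$. The ROSL property is required of $F$ only, not of the
summands.

\begin{corollary}\label{subspace}
Let $F:\R^d\to\CC(\R^d)$ be $L$-Lipschitz and $l$-ROSL with $l<0$, and let a
subspace $V$ with $\dim V\le3$ be given such that every image $F(x)$ lies in a
translate of $V$. Then a point of $S(\epsilon)$ can be computed from
$O(d^2n^5)$ exact evaluations of $F$.
\end{corollary}

\begin{proof}
We may assume \eqref{normal} and $\dim V=3<d$. For $(v,z)\in V\times V^\perp$,
we have $F(v,z)=G(v,z)\times\{f(v,z)\}$, where $f$ is $1$-Lipschitz and
$f(v,\cdot)$ is one-sided Lipschitz with constant $-1/\kappa$. Hence
$f(v,\cdot)$ has a unique zero $z(v)$, and
\[|z-z(v)|\le\kappa|f(v,z)|\quad\text{for all }z.\]
In particular, $z(\cdot)$ is $\kappa$-Lipschitz and $|z(0)|\le\kappa$. The
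mapping
\[\hat F(v):=G(v,z(v))\]
on $V$ is therefore $2\kappa$-Lipschitz with $\|\hat F(0)\|\le2\kappa$. It is
$(-1/\kappa)$-ROSL, because $F(v,z(v))=\hat F(v)\times\{0\}$.

Apply Theorem \ref{solver} to $\hat F$ with tolerance $\epsilon/2$. This takes
$O(n^4)$ evaluations at points with $|v|\le2^{O(n)}$, with an accuracy
$\hat\delta\le\epsilon/2$ such that $\log(1/\hat\delta)=O(n)$. For each such
$v$, Proposition \ref{ellipsoid} in the Appendix finds a point $\tilde z$ with
$|f(v,\tilde z)|\le\hat\delta/\kappa$ from $O(d^2n)$ evaluations of $F$. Then
$|\tilde z-z(v)|\le\hat\delta$, so $G(v,\tilde z)$ is an admissible evaluation
of $\hat F(v)$. For the final point $v$, we obtain
$\phi(v,\tilde z)\le\epsilon/2+\hat\delta\le\epsilon$.
\end{proof}

\begin{remark}
Let $G$ be $L$-Lipschitz and $l$-ROSL with $l\in\R$, with images as in Corollary
\ref{subspace}. An implicit Euler step $z\in x+hG(z)$ with $hl\le1/2$ is an
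inclusion \eqref{basic} for $F(z):=x+hG(z)-z$, with $\kappa\le2(1+hL)$ and
$M=h\|G(x)\|$. One element of this step can thus be approximated at a cost
polylogarithmic in the stiffness parameter $hL$. For $l=0$, the condition
$\kappa<2$ applied with the constants $1+hL$ and $-1$ would demand $hL<1$.
\end{remark}

The next example explains why the cuts in Theorem \ref{planar} cannot be taken
directly from the localization in \cite{BR}.

\begin{example}\label{disjoint}
The mapping
\[F(x):=[-2x_1-4,\,-2x_1+4]\times\{\sin x_1-x_2\}\]
is Lipschitz and $(-\frac12)$-ROSL. The solutions of $0\in F(x)$ form the graph
of the sine function over $[-2,2]$. At the points $\pm(\frac\pi2,\frac12)$, the
elements of minimal norm are $\pm(0,\frac12)$, and \cite[Theorem 1]{BR} provides
the balls $B(\pm(\frac\pi2,1),\frac12)$. The corresponding cuts
$x_2\ge\frac12$ and $x_2\le-\frac12$ each retain a solution, but they have no
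point in common.
\end{example}

By \cite[Remark 3]{BR}, a solution exists as soon as the ROSL inequality holds
relative to the initial guess on the ball $B(x_0,\phi(x_0)/|l|)$. Theorem
\ref{solver} fails under this weaker hypothesis.

\begin{proposition}\label{weak}
There are constants $L,c_2>0$ with the following property. Consider the
$L$-Lipschitz functions $f:B(0,1)\subset\R^3\to\R^3$ with $|f(0)|=1$ and
\[\langle f(x)-f(0),x\rangle\le-|x|^2\quad\text{for all }x.\]
For small $\epsilon$, every deterministic method that finds a point with
$|f(x)|\le\epsilon$ for all such $f$ needs at least $c_2/\epsilon$ evaluations
in the worst case.
\end{proposition}

\begin{proof}
By \cite{HPV,CD}, there are $K,c_3>0$ such that for small $\rho$, every
deterministic method that finds a point with $|T(\zeta)-\zeta|\le\rho$ for all
$K$-Lipschitz maps $T:[0,1]^2\to[0,1]^2$ needs at least $c_3/\rho$ evaluations
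in the worst case. Given $T$, define for $x=(\xi,s)\in B(0,1)$
\[\zeta:=\Proj\Big(\frac{\xi}{\max\{s,1/4\}},[0,1]^2\Big),\qquad
f(x):=\big(sT(\zeta)-\xi,\ 1-s-\langle\xi,T(\zeta)\rangle\big).\]
The Lipschitz constant of $f$ is bounded in terms of $K$. We have $f(0)=(0,0,1)$
and $\langle f(x)-f(0),x\rangle=-|x|^2$, and one evaluation of $f$ costs one
evaluation of $T$. If $|f(x)|\le\epsilon\le1/10$, then
\[\big|1-s(1+|T(\zeta)|^2)\big|\le(1+\sqrt2)\epsilon\le1/4,\]
so that $s\ge1/4$. Hence
$|\zeta-T(\zeta)|\le|\xi/s-T(\zeta)|\le4\epsilon$, and the claim follows with
$c_2=c_3/4$.
\end{proof}

\begin{remark}
This paper does not decide whether a polylogarithmic bound holds for all
Lipschitz ROSL mappings in dimension $d\ge4$. By the proof of Theorem
\ref{solver}, an analog of Theorem \ref{planar} in $\R^{d-1}$ would give a
solver in $\R^d$. The proof of Lemma \ref{pocket}b), however, uses that two
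directions separate the circle, and this has no direct counterpart on higher
spheres. The exponent $4$ is not claimed to be optimal.
\end{remark}

\section*{Appendix}

The following estimate for the ellipsoid method is standard, see \cite{Lu}.
A short proof in the present notation is included.

\begin{proposition}\label{ellipsoid}
Let $f:\R^m\to\R^m$ be $L$-Lipschitz and one-sided Lipschitz with constant
$l<0$. Let $|f(0)|\le M$ and $0<\tau\le M$. Then a point $z$ with
$|f(z)|\le\tau$ can be found with $O(m^2\log(2\kappa M/\tau))$ evaluations.
\end{proposition}

\begin{proof}
By \cite[Theorem 1]{BR}, there is a zero $z^*$ with $|z^*|\le r:=M/|l|$. Put
$\rho:=\tau/(\kappa L)\le r$ and start with the ellipsoid $B(0,2r)$. If its
current center $z$ satisfies $|f(z)|>\tau$, then $|z-z^*|>\kappa\rho$, and
\[\langle f(z),w-z\rangle\ge|l||z-z^*|^2-L|z-z^*|\rho\ge0
\quad\text{for all }w\in B(z^*,\rho).\]
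Replace the ellipsoid by the smallest one containing its half
$\{w:\langle f(z),w-z\rangle\ge0\}$. This retains $B(z^*,\rho)$ and multiplies
the volume by at most $e^{-1/(2m+2)}$, see \cite[Chapter 3]{GLS}. It can
therefore happen at most $2m(m+1)\ln(2r/\rho)$ times.
\end{proof}

\end{document}
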